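\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\hat{X}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tD}{\tilde{\Delta}}
\newcommand\set[2]{\{#1,\dots,#2\}}

\title{Regret bounds for the best of several policies\\ in the stochastic multi-armed bandit problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once consistency is relaxed, a bandit policy cannot always match the better of two given policies. We ask how good this benchmark is: by how much can the best of $m$ policies, selected with knowledge of the environment, beat the bound of Lai and Robbins? We show that finitely many policies that treat the arms symmetrically never beat it in all environments. On Bernoulli environments with gap at least $\eps$, and for fixed $m$, the largest fraction of the bound that can be saved uniformly is of order $\eps^{1/m}$. The number of policies needed to save a fixed fraction in $(0,1)$ is equivalent to $\log(1/\eps)/\log\log(1/\eps)$, whatever the fraction and the number of arms. For bounded regret, the number needed is of order $\log(1/\eps)$, and we compute it exactly for two arms.
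\end{abstract}

\section{Introduction and notations}

In a multi-armed bandit problem, an agent repeatedly picks one of several sources of random rewards, and only learns about the sources it picks. Many policies are available for this task, and which one works best depends on the environment. It is therefore common to keep a few of them at hand, and to take as a reference the one that does best in each environment. This paper determines how small the regret of such a reference can be.

We work in the following model. It consists of:
\begin{itemize}
\item a number of arms $K\geq 2$,
\item an environment $\theta=(\mu_1,\dots,\mu_K)\in J^K$, where $J=[\frac14,\frac34]$,
\item independent rewards $X_{k,1},X_{k,2},\dots$ for each arm $k$, of Bernoulli law with mean $\mu_k$.
\end{itemize}
At each round, a policy selects an arm on the basis of past observations, possibly at random, and receives the next reward of that arm. We write $T_k(n)$ for the number of pulls of arm $k$ in the first $n$ rounds, and $\hX_{k,s}$ for the average of its first $s$ rewards. Let $\Theta$ be the set of environments with a unique best arm $k^*$. We set $\mu^*=\mu_{k^*}$, $\Delta_k=\mu^*-\mu_k$ and $\Delta=\min_{k\neq k^*}\Delta_k$. For $\eps\in(0,\frac14]$, we let $\Theta_\eps=\{\theta\in\Theta:\Delta\geq\eps\}$. The expected regret is
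$$\E_\theta R_n=\sum_{k\neq k^*}\Delta_k\,\E_\theta[T_k(n)].$$

\citet{LaiRo85} proved that if a policy is consistent, meaning that its expected regret is $o(n^a)$ for all $a>0$ in all Bernoulli environments, then
$$\liminf_{n\to+\infty}\frac{\E_\theta R_n}{\log n}\geq c(\theta):=\sum_{k\neq k^*}\frac{\Delta_k}{\kl(\mu_k,\mu^*)},$$
where $\kl$ is the Kullback--Leibler divergence between Bernoulli laws. \citet{BurKat96} extended this result to general models. One policy attains the bound everywhere, so to first order nothing is gained by selecting among consistent policies. \citet{SAE11} showed that this changes under weaker requirements, such as Hannan consistency (expected regret $o(n)$ in every environment). The bound can then be beaten in some environments, and there are pairs of policies such that no policy always matches the better of the two. Later work on combining bandit algorithms studies how close one can get to the best member of a given family \citep{Aga17,Aro21}.

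Our question concerns the family itself. \emph{How many policies does it take for the best of them to beat the bound of Lai and Robbins in every environment?} One restriction is needed, since one of the $K$ policies ``always pull arm $k$'' has no regret at all. We rule this out by asking that policies ignore the labels of the arms, as the usual ones do when ties are broken at random.

\begin{defi}
A policy $A$ is symmetric if its expected regret is unchanged when the coordinates of $\theta$ are permuted. Its ratio in $\theta\in\Theta$ is
$$\gamma(A,\theta)=\limsup_{n\to+\infty}\frac{\E_\theta R_n(A)}{c(\theta)\log n}.$$
A portfolio is a finite family $A_1,\dots,A_m$ of symmetric policies. It achieves the ratio $\gamma$ on $\Theta_\eps$ if $\min_i\gamma(A_i,\theta)\leq\gamma$ for all $\theta\in\Theta_\eps$. We denote by $\gamma_m(\eps)$ the infimum of the ratios achieved on $\Theta_\eps$ with $m$ policies, and by $m(\eps,\gamma)$ the smallest size of a portfolio that achieves $\gamma$ on $\Theta_\eps$.
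\end{defi}

No form of consistency is required. Equivalently, an adviser who knows the means of the arms, but not their order, sends one of $m$ messages to the agent before the game starts.

Previous works have measured the value of particular messages. Bounded regret is possible when the means are known up to their order \citep{LaiRo84}, or when $\mu^*$ and a lower bound on $\Delta$ are known \citep{BPR13}. A threshold separating the two best means is in fact enough, and thresholds on a grid give a portfolio of size $O(1/\eps)$. For two Gaussian arms, knowing the gap divides the constant by four \citep{GKL16}. More generally, \citet{GraLai97} give the optimal constant when $\theta$ is known to lie in a prescribed set, and \citet{LatMun14} give conditions on that set for bounded regret. In all these works the side information is fixed in advance. We optimise over all side information of a given size, and we know of no earlier lower bound for this problem when $m\geq2$.

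We first show that for every portfolio there is an environment in which all its policies have ratio at least $1$. We then prove that, for fixed $m$, $\gamma$ and $K$, as $\eps\to0$,
$$1-\gamma_m(\eps)\asymp\eps^{1/m},\qquad
m(\eps,\gamma)\sim\frac{\log(1/\eps)}{\log\log(1/\eps)}\quad(0<\gamma<1),\qquad
m(\eps,0)\asymp\log(1/\eps).$$
Thus there is a sharp threshold: to first order, it takes as many policies to save $1\%$ of the regret as to save $99\%$. The policies we construct for the first two results are Hannan consistent for all reward distributions on $[0,1]$. Their ratios are only controlled in the Bernoulli model above, whereas the impossibility results apply to any model that contains it.

The proofs turn the problem into one of colouring pairs of means. In its simplest form this is the colouring of the shift graph \citep{ErdHaj68,HarEnt72}, and we borrow from that topic the idea of recording the colours that enter a point. Our constructions are inspired by the write-once memories of \citet{RivSha82}.

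Section \ref{sec:tools} describes the sets of environments that a single policy can serve. Section \ref{sec:finite} shows that no portfolio beats the bound everywhere. In Section \ref{sec:m} we estimate $\gamma_m(\eps)$, and in Section \ref{sec:size} we estimate $m(\eps,\gamma)$.

Throughout the paper, quantities attached to an environment $\tth$ carry a tilde. The identity $\kl(b,a)=\int_b^a\frac{x-b}{x(1-x)}dx$ gives
\begin{equation}\label{eq:quad}
2(a-b)^2\leq\kl(b,a)\leq3(a-b)^2\quad(a,b\in J),\qquad\text{hence}\qquad\frac1{3\Delta}\leq c(\theta)\leq\frac K{2\Delta}.
\end{equation}
For $b<a\leq a+u$ in $J$, it also gives
\begin{equation}\label{eq:ratio}
\frac{\kl(b,a+u)}{\kl(b,a)}\geq1+\frac u{a-b},\qquad\text{and}\qquad
\frac{\kl(b,a+u)}{\kl(b,a)}\leq1+\frac{4u}{a-b}\ \ \text{if }u\leq a-b.
\end{equation}

\section{Bounds on the expected regret over a set of environments}\label{sec:tools}

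This section contains the two statistical facts that we need. The first is the classical change of measure argument, which only involves two environments at a time.

\begin{lemm}\label{lem:change}
Let $\theta,\tth\in\Theta$ satisfy $\tmu_{k^*}=\mu^*<\tmu^*$. If a policy has a finite ratio in both environments, then
$$\liminf_{n\to+\infty}\frac1{\log n}\sum_{k\neq k^*}\E_\theta[T_k(n)]\,\kl(\mu_k,\tmu_k)\geq1.$$
\end{lemm}

\begin{proof}
The sum, say $D_n$, is the divergence between the laws of the first $n$ rounds under $\theta$ and $\tth$. The Bretagnolle--Huber inequality gives $\Pro_\theta(E)+\Pro_{\tth}(E^c)\geq\frac12e^{-D_n}$ for every event $E$ determined by these rounds \citep[Lemma 15.1 and Theorem 14.2]{LatSze20}. For $E=\{T_{k^*}(n)\leq n/2\}$, both probabilities are $O(\log n/n)$ by Markov's inequality.
\end{proof}

The second fact is a converse. Its principle is due to \citet{GraLai97}, and our policy resembles that of \citet{CMP17}. We give a full proof because our sets of environments are not closed. We handle this with a test whose errors are summable, in the spirit of \citet{Cov73}.

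Fix a partition of $\mathbb R$ into finitely many intervals, called \emph{bins}, each cut point belonging to the bin on its right. We write $a\equiv b$ when $a$ and $b$ are in the same bin. We say that $\tth$ is a \emph{rival} of $\theta$ if $\tmu_{k^*}\equiv\mu^*$ and arm $k^*$ is suboptimal in $\tth$.

\begin{prop}\label{prop:policy}
Let $S\subset\Theta_\eps$ be invariant under permutations of the arms. Let $w_k(\theta)$, $k\neq k^*$, be positive weights that depend continuously on $\theta\in\Theta_\eps$. Assume that, for all $\theta\in S$ and all rivals $\tth\in S$ of $\theta$,
\begin{equation}\label{eq:cond}
\sum_{k\neq k^*}w_k(\theta)\,\kl(\mu_k,\tmu_k)\geq1,
\end{equation}
and that $\sum_{k\neq k^*}w_k(\theta)\Delta_k\leq\gamma\,c(\theta)$ for all $\theta\in S$. Then some symmetric policy has ratio at most $\gamma$ in every $\theta\in S$, and is Hannan consistent for all reward distributions on $[0,1]$.

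If no element of $S$ has a rival in $S$, then some symmetric policy has bounded expected regret in every $\theta\in S$.
\end{prop}

\begin{proof}
We may ignore symmetry. Indeed, permuting the arms uniformly at random before the game makes a policy symmetric, and replaces its regret by an average over the permutations of $\theta$.

\emph{The policy.} The best arm is locally constant on the compact set $\Theta_\eps$. We set $w_{k^*}=1$ and, by Tietze's theorem, extend $w$ to a continuous map $[0,1]^K\to(0,+\infty)^K$. Pull each arm once. At a round $t>K$, put
$$N_k=T_k(t-1),\qquad\bar N_k=\min(N_k,\lceil\log^2t\rceil),\qquad\hat\theta_k=\hX_{k,\bar N_k},\qquad\beta_t=\log t+\sqrt{\log t},$$
and let $\ell$ be an arm maximising $\hat\theta_k$. Say that there is a \emph{doubt} if $\ell$ is suboptimal in some $\tth\in S$ such that
\begin{equation}\label{eq:doubt}
\tmu_\ell\equiv\hX_{\ell,N_\ell}+N_\ell^{-1/4}\qquad\text{and}\qquad\sum_{k\neq\ell}\bar N_k\,\kl(\hat\theta_k,\tmu_k)<\beta_t.
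\end{equation}
The round is an \emph{exploration} if
\begin{itemize}
\item[(a)] $\min_kN_k<\sqrt{\log t}$, or
\item[(b)] $\min_kN_k<\log^2t$ and there is a doubt.
\end{itemize}
In an exploration, pull an arm minimising $N_k/w_k(\hat\theta)$. In any other round, pull $\ell$.

\emph{Hannan consistency.} Among the first $i$ explorations, some arm $j$ is pulled at least $i/K$ times, and $N_j\geq i/K$ at the last of these pulls. Hence, after $i$ explorations, every arm has been pulled at least $\lambda i$ times, where $\lambda=\min w/(K\max w)$. Up to round $n$, there are therefore $O(\log^2n)$ explorations, of which $O(\sqrt{\log n})$ satisfy (a). Because of (a), all the $N_k$ tend to infinity. By the law of large numbers $\ell$ is eventually optimal, and Hannan consistency follows by dominated convergence.

\emph{Inaccurate rounds.} Now fix $\theta\in S$ and $\delta\in(0,\eps/2)$. Call $(k,s)$ \emph{bad} if $|\hX_{k,s}-\mu_k|>\delta$ or $\hX_{k,s}+s^{-1/4}\not\equiv\mu_k$. For large $s$ the bin of $\mu_k$ contains $[\mu_k,\mu_k+2s^{-1/4}]$, so a bad pair satisfies $|\hX_{k,s}-\mu_k|>s^{-1/4}$. By Hoeffding's inequality, this has probability at most $2e^{-2\sqrt s}$. So the expected number of bad pairs is finite, and
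\begin{equation}\label{eq:bad}
\sum_{i\geq2}\Pro_\theta\big(\text{some }(k,s)\text{ with }s\geq\log^2i\text{ is bad}\big)<+\infty.
\end{equation}
Call a round \emph{accurate} if no pair $(k,s)$ with $s\geq\min_j\bar N_j$ is bad. In an accurate round, $\ell=k^*$. For large $i$, we have $\min_j\bar N_j\geq\log^2i$ at the $(i+1)$-th exploration. By \eqref{eq:bad}, the expected number of inaccurate explorations is finite. So is the expected number of inaccurate rounds $t$ in which $\min_jN_j\geq\log^2t$.

\emph{Rounds that are not explorations.} Suppose that such a round pulls a suboptimal arm $\ell$. If $\min_jN_j\geq\log^2t$, the round is inaccurate and has just been counted. Otherwise there is no doubt, so $\tth=\theta$ violates \eqref{eq:doubt}. One possibility is that $(\ell,N_\ell)$ is bad, and each bad pair is used at most once in this way. The other is that $\sum_k\bar N_k\kl(\hat\theta_k,\mu_k)\geq\beta_t$. We have $\Pro_\theta(\hX_{k,s}=y)\leq e^{-s\,\kl(y,\mu_k)}$ for all $s$ and $y$. A union bound over the values of $(\bar N_k,\hat\theta_k)_k$ then bounds the probability of the second possibility by $(\log^2t+2)^{2K}e^{-\beta_t}$, which is summable in $t$. These rounds thus contribute a bounded expected regret.

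\emph{Accurate explorations that satisfy (b).} Here the environment $\tth$ of \eqref{eq:doubt} is a rival of $\theta$. Fix $\xi\in(0,1)$. The function $\kl$ is uniformly continuous on $[0,1]\times J$. By \eqref{eq:cond}, we can therefore choose $\delta$ so that, in all these rounds,
$$\sum_{j\neq k^*}w_j(\theta)\,\kl(\hat\theta_j,\tmu_j)\geq1-\xi\qquad\text{and}\qquad\Big|\frac{w_j(\hat\theta)}{w_j(\theta)}-1\Big|\leq\xi\ \text{ for all }j.$$
By \eqref{eq:doubt}, some arm $j$ has $\bar N_j\leq w_j(\theta)\beta_t/(1-\xi)$. For $t$ larger than a constant, this forces $\bar N_j=N_j$, and the arm $k$ that is pulled satisfies
$$N_k\leq\frac{1+\xi}{(1-\xi)^2}\,w_k(\theta)\,\beta_t.$$
Adding all the contributions and letting $\xi\to0$, we get $\limsup_n\E_\theta[T_k(n)]/\log n\leq w_k(\theta)$ for $k\neq k^*$. This proves the first statement.

For the second one, take $w_k=1$ and remove clause (a), which was only needed for Hannan consistency. As there are no rivals, there are no accurate explorations, and all the other contributions are bounded.
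\end{proof}

\section{No portfolio beats the bound everywhere}\label{sec:finite}

\citet[Section 5.1]{SAE11} observed that no policy has sublogarithmic regret in all environments. The same holds for the best of finitely many symmetric policies, and with the exact constant of Lai and Robbins.

\begin{theo}\label{th:ramsey}
For every portfolio $A_1,\dots,A_m$, there exists $\theta\in\Theta$ such that $\gamma(A_i,\theta)\geq1$ for all $i$.
\end{theo}

Finiteness cannot be dropped. Applying Theorem \ref{th:zero} below along a sequence $\eps\to0$ gives countably many symmetric policies, the best of which has bounded regret in every $\theta\in\Theta$.

\begin{proof}
Assume the contrary. We identify a set of $K$ distinct points of $J$ with an environment, the order being irrelevant by symmetry. To each such set $\theta$, assign a colour $i$ such that $\gamma(A_i,\theta)<1$. By continuity, there is $u(\theta)\in(0,\frac14)$ such that
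\begin{equation}\label{eq:margin}
\sum_{k\neq k^*}\frac{\Delta_k}{\kl(\mu_k,\mu^*+u(\theta))}>\gamma(A_i,\theta)\,c(\theta).
\end{equation}
Choose $a_1<a_2<\cdots$ in $(\frac14,\frac34)$ so that, whenever $\theta$ consists of $K$ terms of the sequence, all later terms are smaller than $\mu^*+u(\theta)$. This can be done one term at a time, since each new term is subject to finitely many upper bounds, all larger than the previous term.

By the theorem of \citet{Ram30}, there are $K+1$ terms whose subsets of size $K$ all have the same colour $i$. Let $a$ be the largest of these terms, and let $\theta$ consist of the others. For $k\neq k^*$, replacing $\mu_k$ by $a$ gives another environment of colour $i$. Lemma \ref{lem:change} then shows that, under $A_i$,
$$\liminf_{n\to+\infty}\frac{\E_\theta[T_k(n)]}{\log n}\geq\frac1{\kl(\mu_k,a)}\geq\frac1{\kl(\mu_k,\mu^*+u(\theta))}.$$
Multiplying by $\Delta_k$ and summing over $k$ contradicts \eqref{eq:margin}.
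\end{proof}

\section{Bounds on portfolios of $m$ policies}\label{sec:m}

The environment given by Theorem \ref{th:ramsey} may have a tiny gap. We now ask how much can be saved when the gap is at least $\eps$.

\begin{theo}\label{th:m}
There is a universal constant $C$ such that, for all $K\geq2$, $m\geq1$ and $\eps\in(0,\frac14]$,
$$\frac1{21K}\min\big(1,\,m\,\eps^{1/m}\big)\ \leq\ 1-\gamma_m(\eps)\ \leq\ CK\,m\log(2m)\,\eps^{1/m}.$$
\end{theo}

The exponent can be understood as follows. Suppose that a policy saves a fraction $g$ in an environment with best mean $a$ and gap $\Delta$. It then fails in some environments where an arm of mean $a$ is beaten by less than about $g\Delta$. This suggests using one policy for gaps in $[g,1]$, another for gaps in $[g^2,g]$, and so on, which leads to $g^m=\eps$. The extra factor $m$ comes from letting the order in which the policies are used depend on $a$. We do not know whether the factor $\log(2m)$ is needed, and we have not optimised the dependence on $K$.

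\subsection{A limit on the saving}

\begin{proof}[Proof of the right-hand inequality of Theorem \ref{th:m}]
Assume that $A_1,\dots,A_m$ achieve the ratio $1-g$ on $\Theta_\eps$, with $g\in(0,1]$. Define integers $D$ and $d\geq0$ by
$$\frac g{12K}<\kappa:=2^{1-D}\leq\frac g{6K},\qquad 2^{-d-3}<\eps\leq2^{-d-2}.$$
Let $P=\{\frac12+i\,2^{-d-2}:0\leq i<2^d\}$. A \emph{pair} is a couple $(b,a)$ with $a\in P$, $b\in P\cup\{\frac14\}$ and $b<a$. It stands for the environment $(a,b,\frac14,\dots,\frac14)\in\Theta_\eps$, and we colour it with the index of a policy whose ratio there is at most $1-g$. Its \emph{scale} is the integer $j$ such that $2^{-j-2}\leq a-b<2^{-j-1}$. The scale is $0$ if $b=\frac14$, and lies in $\set1d$ otherwise. We call a pair \emph{sharp} if its scale is $0$ or at least $D$.

\emph{Step 1: if $(b,a)$ is sharp with scale $j$, and $(a,a')$ has scale at least $j+D$, then their colours differ.} The scales give $a'-a\leq\kappa(a-b)$. Assume that both pairs have colour $i$, and let $\theta=(a,b,\frac14,\dots,\frac14)$. Raising to $a'$ an arm $k$ of mean $b$ gives a permutation of the environment of $(a,a')$. By symmetry, Lemma \ref{lem:change} and \eqref{eq:ratio}, the policy $A_i$ satisfies
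$$\liminf_{n\to+\infty}\frac{\E_\theta[T_k(n)]}{\log n}\geq\frac1{(1+4\kappa)\,\kl(b,a)}.$$
If $j=0$, this applies to all suboptimal arms. If $j\geq D$, then $a-b\leq\kappa$. By \eqref{eq:quad}, arm $2$ then contributes at least $1/(3\kappa)$ to $c(\theta)$, and each of the last $K-2$ arms contributes at most $2$. In both cases
$$\gamma(A_i,\theta)\geq\frac1{(1+4\kappa)(1+6(K-2)\kappa)}>1-6K\kappa\geq1-g,$$
which is a contradiction.

\emph{Step 2: signatures.} For $a\in P$, let $v_i(a)$ be the smallest scale of a sharp pair $(b,a)$ of colour $i$, or $d+1$ if there is none. We call $v(a)=(v_1(a),\dots,v_m(a))$ the \emph{signature} of $a$. One of its coordinates is $0$, because $(\frac14,a)$ is sharp. For a signature $v$, set
$$U(v)=\set1d\cap\bigcup_{i=1}^m[v_i,v_i+D).$$
Let $b<a$ be two points of $P$ with the same signature $v$. We claim that the scale $j$ of $(b,a)$ lies in $U(v)$. This is clear if $j<D$. Otherwise $(b,a)$ is sharp, and its colour $i$ satisfies $v_i\leq j\leq d$. As $v_i(b)=v_i$, some sharp pair $(b',b)$ has colour $i$ and scale $v_i$. Step 1 then gives $j<v_i+D$, as claimed.

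\emph{Step 3: a subset of $P$ whose pairs all have their scale in a set $U$ has at most $2^{|U|}$ points.} This is clear if $U$ is empty. Otherwise, let $j=\min U$. The subset has diameter less than $2^{-j-1}$, so it splits into two parts of diameter less than $2^{-j-2}$. The pairs inside each part have their scale in $U\setminus\{j\}$, and we conclude by induction.

\emph{Step 4: counting signatures.} Put $H(v)=d-|U(v)|$. As $|P|=2^d$, Steps 2 and 3 give
\begin{equation}\label{eq:kraft}
\sum_v2^{-H(v)}\geq1,
\end{equation}
where the sum runs over the signatures that occur. Sort the coordinates of $v$ as $0=v_{(1)}\leq\dots\leq v_{(m)}$, and set $v_{(m+1)}=d+1$ and $e_i=v_{(i+1)}-v_{(i)}-D$. Then
$$H(v)=\sum_{i=1}^m\max(e_i,0),\qquad\sum_{i=1}^me_i=mx,\quad\text{where }x:=\frac{d+1}m-D.$$
At most $m!$ signatures share the same vector $(e_i)$. Assume that $x>1$. Then $H(v)\geq mx$ and $H(v)\geq\frac12\sum_i|e_i|$. Averaging these bounds with weights $1-\frac1x$ and $\frac1x$ gives
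$$H(v)\geq m(x-1)+\frac1{2x}\sum_{i=1}^m|e_i|.$$
Since $\sum_{e\in\mathbb Z}2^{-|e|/(2x)}\leq1+4x/\log2\leq7x$, inequality \eqref{eq:kraft} yields $1\leq m!\,2^{-m(x-1)}(7x)^m$, hence $2^x\leq14mx$. As $x\leq1.1\cdot2^{x/2}$, we first get $2^{x/2}\leq16m$, and then
$$2^x\leq28\,m\log_2(16m).$$
This also holds if $x\leq1$. Finally,
$$(4\eps)^{-1/m}\leq2^{(d+1)/m}=2^D2^x\leq\frac{24K}g\cdot28\,m\log_2(16m),$$
which gives the required bound on $g$.
\end{proof}

\subsection{A portfolio built on a write-once memory}

We attach to each mean a set of policies that grows as the gap decreases, in the way bits are switched on in a write-once memory. Nearby means get different sets of the same size, so that neither set contains the other.

\begin{proof}[Proof of the left-hand inequality of Theorem \ref{th:m}]
Let $y=\min(1,m\eps^{1/m})$ and $\kappa=1/\lceil6/y\rceil$, so that $y/7\leq\kappa\leq y/6$. Set $\delta_0=1$ and $\delta_r=\kappa\,\delta_{r-1}/\max(m-r,1)$ for $1\leq r\leq m$. As $(m-1)!\geq(m/6)^m$, we have $\delta_m=\kappa^m/(m-1)!\leq\eps$. The \emph{cells of level $r$} are the intervals $[i\delta_r,(i+1)\delta_r)\subset[0,1)$, with $i$ an integer. They form nested partitions of $[0,1)$.

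\emph{The sets.} We give each cell of level $r$ a subset of $\set1m$ of size $r$, starting with the empty set at level $0$. The cells of level $r$ are treated from left to right. Each one takes the set of its parent and adds one element. There are $m-r+1$ ways to do so, and we choose one whose result differs from the sets of the $m-r$ preceding cells. Let $F_r(a)$ be the set of the cell of level $r$ that contains $a$. Then $F_{r-1}(a)\subset F_r(a)$, and
$$\delta_r\leq a-b\leq(m-r)\delta_r\quad\Longrightarrow\quad F_r(a)\setminus F_r(b)\neq\emptyset.$$

\emph{The colours.} For $\theta\in\Theta_\eps$, let $b$ be the second best mean, and define $r\in\set1m$ by $\delta_r\leq\Delta<\delta_{r-1}$. The colour of $\theta$ is the smallest element of
$$F_r(\mu^*)\setminus F_r(b)\ \text{ if }\Delta\leq(m-r)\delta_r,\qquad F_r(\mu^*)\setminus F_{r-1}(b)\ \text{ otherwise.}$$
The second set is nonempty by cardinality. We apply Proposition \ref{prop:policy} to each of the $m$ colour classes. We take bins that refine the cells, those meeting $J$ having length at most $\eta=\kappa\eps/4$. The weights are
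$$w_k(\theta)=\Big(1-\frac{\kappa\Delta}{2\Delta_k}\Big)\frac1{\kl(\mu_k,\mu^*)}.$$
Keeping only the saving on a second best arm, and using \eqref{eq:quad}, we get
$$\sum_{k\neq k^*}w_k(\theta)\Delta_k\leq c(\theta)-\frac\kappa{6\Delta}\leq\Big(1-\frac\kappa{3K}\Big)c(\theta)\leq\Big(1-\frac y{21K}\Big)c(\theta).$$
It remains to show that a rival $\tth\in\Theta_\eps$ of $\theta$ that violates \eqref{eq:cond} does not have the colour of $\theta$.

\emph{Location of such a rival.} Any arm $k\neq k^*$ with $\tmu_k\geq\tmu_{k^*}$ has $\tmu_k\geq\mu^*-\eta$, where $\eta\leq\Delta_k/24$. By \eqref{eq:ratio}, it contributes at least $\frac{11}{12}\cdot\frac{23}{27}>\frac12$ to the sum in \eqref{eq:cond}. Hence there is exactly one such arm $k$, and $\tmu_{k^*}$ is the second best mean of $\tth$. Put $u=\tmu_k-\mu^*\geq\eps-\eta>0$. By \eqref{eq:ratio} again,
$$\Big(1-\frac{\kappa\Delta}{2\Delta_k}\Big)\Big(1+\frac u{\Delta_k}\Big)<1.$$
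This gives $u\leq\frac6{11}\kappa\Delta$, and so $\tD\leq u+\eta\leq\kappa\Delta$. In particular $\tilde r\geq r$.

\emph{Its colour.} If $\tilde r>r$, the colour of $\tth$ lies outside $F_{\tilde r-1}(\tmu_{k^*})\supset F_r(\tmu_{k^*})$. If $\tilde r=r$, then
$$\delta_r\leq\tD<\kappa\,\delta_{r-1}=\max(m-r,1)\,\delta_r.$$
So $r<m$ and $\tD\leq(m-r)\delta_r$, and the colour of $\tth$ again lies outside $F_r(\tmu_{k^*})$. As $\tmu_{k^*}\equiv\mu^*$, this set equals $F_r(\mu^*)$, which contains the colour of $\theta$.
\end{proof}

\section{The number of policies needed for a given ratio}\label{sec:size}

We now fix the ratio and look for the smallest portfolio. All ratios in $(0,1)$ have the same cost to first order, and the ratio $0$ is more expensive.

\subsection{A sharp threshold}

\begin{theo}\label{th:threshold}
For every $K\geq2$ and every $\gamma\in(0,1)$,
$$m(\eps,\gamma)\sim\frac{\log(1/\eps)}{\log\log(1/\eps)}\qquad\text{as }\eps\to0.$$
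The same holds if the policies are required to be Hannan consistent.
\end{theo}

The construction of the previous section does not give small ratios. It relied on the fact that only one arm at a time can be mistakenly ranked below $k^*$, and this fails when exploration is reduced further. We deal with this by recording how many arms are close to the best one. This number only shifts the range of colours in use, which is why $K$ does not affect the leading term.

\begin{proof}
Put $L=\log(1/\eps)$. By Theorem \ref{th:m}, the number $m=m(\eps,\gamma)$ satisfies
$$L\leq m\log\Big(\frac{CKm\log(2m)}{1-\gamma}\Big),$$
and so $m\geq(1-o(1))L/\log L$.

For the upper bound, fix an integer $M\geq\max(16,6K/\gamma)$ and put $B=M^{K-2}$. Choose an even integer $q\sim L/\log^3L$ and an integer $\tau\sim L/\log^2L$. We take $\eps$ small enough that $q\geq7M^{K-1}$ and $\tau\geq2$. Let $r_{\max}=\lceil L/\log q\rceil$, so that $r_{\max}\sim L/\log L$.

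\emph{Step 1: labelling the cells.} For $1\leq r\leq r_{\max}$, the cells of level $r$ are now the intervals $[(i-\frac12)q^{-r},(i+\frac12)q^{-r})$, $i\in\mathbb Z$, that meet $J$. The \emph{group} of such a cell is $\lfloor r/\tau\rfloor$. A cell of level $r$ \emph{watches} every other cell that has level at most $r+1$ and lies at distance at most $Bq^{1-r}$ from it. Two cells of the same group are \emph{neighbours} if one of them watches the other.

Let us count the neighbours of level at most $r$ of a cell of level $r$. There are at most $2Bq+2$ at each of the levels $r$ and $r-1$, so at most $5Bq$ at these two levels together. A neighbour of level at most $r-2$ must be watched by our cell. Its closure therefore meets a fixed closed interval of length
$$2Bq^{1-r}+q^{-r}<\tfrac12q^{2-r}.$$
The endpoints of the cells of level at most $r-2$ are multiples of $\frac12q^{2-r}$, so this interval contains at most one such point. As $q$ is even, no point is an endpoint at two different levels. Each of these levels thus gives at most one neighbour, except that one level may give two. This makes at most $\tau-1$ further neighbours. Labelling the cells greedily by increasing level, we can therefore give different labels to neighbours while using only $\tau+5Bq$ labels.

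\emph{Step 2: the colours.} For $\theta\in\Theta_\eps$, sort the gaps of the suboptimal arms as $\Delta=\Delta_{(1)}\leq\dots\leq\Delta_{(K-1)}$, and set $\Delta_{(K)}=+\infty$. We attach to $\theta$:
\begin{itemize}
\item the level $r$ such that $q^{-r}\leq\Delta<q^{1-r}$,
\item the cell $I$ of level $r$ that contains $\mu^*$,
\item the smallest $p\geq1$ such that $\Delta_{(p+1)}\geq M\Delta_{(p)}$, so that $\Delta_{(p)}\leq B\Delta$.
\end{itemize}
The colour of $\theta$ is the couple
$$\big(\lfloor r/\tau\rfloor-2p,\ \text{label of }I\big).$$
Since $q=o(\tau)$ and $\tau=o(r_{\max})$, the number of colours is at most
$$\Big(\frac{r_{\max}}\tau+2K\Big)(\tau+5Bq)\sim\frac L{\log L}.$$
We apply Proposition \ref{prop:policy} to each colour class. We take bins that refine all the cells, those meeting $J$ having length at most $\eps$. The weights are $w_k(\theta)=2/(M\Delta\Delta_k)$. By \eqref{eq:quad},
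$$\sum_{k\neq k^*}w_k(\theta)\Delta_k\leq\frac{2K}{M\Delta}\leq\gamma\,c(\theta).$$
Again it remains to show that a rival $\tth\in\Theta_\eps$ of $\theta$ that violates \eqref{eq:cond} has another colour.

\emph{Step 3: location of such a rival.} Each term of the sum in \eqref{eq:cond} is less than $1$. By \eqref{eq:quad}, for $k\neq k^*$,
$$\tmu_k-\mu^*<\tfrac12\sqrt{M\Delta\Delta_k}-\Delta_k.$$
The right-hand side is always at most $M\Delta/16$, and it is at most $-M\Delta/2$ when $\Delta_k\geq M\Delta$. Let $u=\tmu^*-\tmu_{k^*}$ be the gap of arm $k^*$ in $\tth$. As $|\tmu_{k^*}-\mu^*|\leq\eps$, we have $\tmu^*\geq\mu^*$ and
$$\tD\leq u\leq M\Delta/16+\eps\leq M\Delta/8.$$
In particular $q^{-\tilde r}<q^{2-r}$, that is, $\tilde r\geq r-1$.

The $K-1-p$ arms with $\Delta_k\geq\Delta_{(p+1)}\geq M\Delta$ have gap at least $M\Delta/2$ in $\tth$. So at most $p$ suboptimal arms of $\tth$ have gap less than $M\Delta/2$, and $k^*$ is one of them. Therefore
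\begin{equation}\label{eq:rank}
u\leq\tD_{(p)}\qquad\text{and}\qquad\tD_{(p+1)}\geq M\Delta/2.
\end{equation}

\emph{Step 4: its colour.} There are three cases.

If $\tilde p<p$, then $\tilde r\geq r-1$ gives $\lfloor\tilde r/\tau\rfloor-2\tilde p>\lfloor r/\tau\rfloor-2p$.

If $\tilde p>p$, then \eqref{eq:rank} gives $q^{-r}\leq\Delta\leq\tD_{(p+1)}\leq B\tD<q^{2-\tilde r}$. Hence $\tilde r\leq r+1$, and $\lfloor\tilde r/\tau\rfloor-2\tilde p<\lfloor r/\tau\rfloor-2p$.

If $\tilde p=p$, we may assume that $I$ and $\tilde I$ are in the same group, as otherwise the first components of the colours differ. By \eqref{eq:rank}, we have $q^{-\tilde r}\leq u\leq B\tD<Bq^{1-\tilde r}$. Now $I$ contains $\tmu_{k^*}$ and $\tilde I$ contains $\tmu_{k^*}+u$. So the two cells are distinct, and at distance at most $Bq^{1-\tilde r}$. Since $r\leq\tilde r+1$, the cell $\tilde I$ watches $I$, and their labels differ.
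\end{proof}

\subsection{Sublogarithmic and bounded regret}

For the ratio $0$, the problem reduces exactly to a finite one. Let $\phi_K(N)$ be the smallest $m$ for which there are subsets $F_0,\dots,F_{N-1}$ of $\set1m$ such that
\begin{equation}\label{eq:cover}
F_i\not\subset F_{j_1}\cup\dots\cup F_{j_{K-1}}\qquad\text{whenever }j_1,\dots,j_{K-1}<i,
\end{equation}
where the indices $j_l$ need not be distinct. This is an ordered version of the cover-free families of \citet{KauSin64} and \citet{EFF85}.

\begin{theo}\label{th:zero}
Let $N=\lfloor1/(2\eps)\rfloor+1$. Then $m(\eps,0)=\phi_K(N)$. This is also the smallest size of a portfolio whose best policy has bounded expected regret in every $\theta\in\Theta_\eps$. Moreover,
$$\lceil\log_2N\rceil\leq\phi_K(N)\leq\lceil eK^2\log N\rceil,$$
with equality on the left when $K=2$.
\end{theo}

For fixed $K$, this is exponentially fewer policies than a grid of separating thresholds requires. In terms of advice, $\log_2\log(1/\eps)+O(1)$ bits are necessary and sufficient for bounded regret.

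\begin{proof}
Put $a_i=\frac14+i\eps$ for $0\leq i<N$. Consider a portfolio that achieves the ratio $0$ on $\Theta_\eps$. Let $F_i$ be the set of its policies that have ratio $0$ in some environment of $\Theta_\eps$ with best mean $a_i$. Given $j_1,\dots,j_{K-1}<i$, let $A$ be a policy with ratio $0$ in $\tth=(a_i,a_{j_1},\dots,a_{j_{K-1}})$. Then $A\in F_i$. If $A$ were also in $F_{j_l}$, then by symmetry it would have ratio $0$ in an environment $\theta$ with $k^*=l+1$ and $\mu^*=a_{j_l}$. This contradicts Lemma \ref{lem:change}. So \eqref{eq:cover} holds, and $m(\eps,0)\geq\phi_K(N)$.

Conversely, take sets that satisfy \eqref{eq:cover}, and use the bins $[a_i,a_i+\eps)$, which cover $J$. For $\theta\in\Theta_\eps$, the index $i$ of the bin of $\mu^*$ exceeds the indices $j_1,\dots,j_{K-1}$ of the bins of the other means. Colour $\theta$ with the smallest element of $F_i\setminus\bigcup_lF_{j_l}$. A rival of $\theta$ has a suboptimal arm in bin $i$, so its colour lies outside $F_i$. By the second part of Proposition \ref{prop:policy}, each colour class admits a symmetric policy with bounded expected regret.

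The estimates of $\phi_K(N)$ follow from standard arguments. The sets $F_i$ are distinct, so $2^m\geq N$. When $K=2$, we can take for $F_i$ the positions of the ones in the binary expansion of $i$, since $F_i\subset F_j$ then implies $i\leq j$. In general, put each element in each set independently with probability $1/K$. As $\frac1K(1-\frac1K)^{K-1}\geq\frac1{eK}$, a given instance of \eqref{eq:cover} fails with probability less than $e^{-m/(eK)}$. There are at most $N^K$ instances, so they all hold with positive probability as soon as $m\geq eK^2\log N$.
\end{proof}

\end{document}
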